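# Error Estimate and Approximation Scheme for the Inverse Shapley–Shubik Problem in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse power index problem asks for weights and a quota whose Shapley–Shubik index is as close as possible to a prescribed distribution. Known efficient algorithms control only the Euclidean error, which is uninformative when the target is spread over many voters. A recent analysis of data valuation obtains all values from the adjoint variable of one controlled process, and splits loss differences into a Hamiltonian term and a quadratic remainder. A similar decomposition holds in weighted voting. In every weighted game, the players outside the $L$ heaviest are shown to share their power in proportion to weight, up to an $\ell^1$ error of optimal order $L^{-1/2}$. Regrouping these players changes the indices of the others by $O(L^{-1/4})$ in total. The constants depend only on the relative quota. As a result, the inverse problem in $\ell^1$ can be solved to within $\varepsilon$ of the optimum, for every target on $n$ voters, in $O(n\log n)+2^{\mathrm{poly}(1/\varepsilon)}$ operations.

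**Keywords:** Shapley–Shubik index, Inverse power index problem, Oceanic games, Error estimation, Approximation scheme.

## 1. Introduction

Voting design seeks a rule that gives each voter a prescribed share of power. A weighted game $[q;w]$ has $n$ players with weights $w_i\ge0$ and a quota $0<q\le\sum_iw_i$. A coalition $S$ wins if $w(S):=\sum_{i\in S}w_i\ge q$. Power is measured by the Shapley–Shubik index [1],

$$\phi_i=\frac1n\sum_{k=0}^{n-1}\binom{n-1}{k}^{-1}\#\{S\not\ni i:\ |S|=k,\ q-w_i\le w(S)<q\}.$$

Given a probability vector $d$, the inverse problem is to find a game that attains or approaches

$$\mathrm{OPT}(d):=\min_{[q;w]}\|\phi([q;w])-d\|_1 .$$

The $\ell^1$ distance is twice the amount of misallocated power. It is the criterion used by Kurz [2] and, for the Banzhaf index, by Alon and Edelman [3].

Exact methods take exponential time [2, 4], and exact inversion is NP-hard [5]. De, Diakonikolas and Servedio [6] gave an algorithm that is polynomial for each fixed *Euclidean* accuracy $\varepsilon$, provided some game with a moderate quota nearly attains the target. Bennett et al. [7] treated partially specified targets, also in the Euclidean norm. However, any two probability vectors with entries below $\varepsilon^2/2$ are within Euclidean distance $\varepsilon$, even if their supports are disjoint. An $\ell^1$ guarantee requires Euclidean accuracy $\varepsilon/\sqrt n$, where these algorithms are no longer polynomial. To our knowledge, it has remained open whether the $\ell^1$ problem has a polynomial-time approximation scheme.

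The obstacle is the lack of an $\ell^1$ description of the index that holds for all weights. Shapiro and Shapley [8] and Milnor and Shapley [9] treated finitely many major players in an "ocean" of small ones. Neyman [10] proved that power approaches weight when all weights are small. Berbee [11] and Neyman [12] allowed infinitely many major players. These are limit theorems, and Kurz [13] notes the absence of explicit bounds for finite games. An algorithm needs a bound that is uniform over all games, because nothing is known in advance about the optimal one.

We obtain such a bound from a decomposition resembling one in the analysis of data valuation by Liang, Gao and Zhang [14]. They read all values from the adjoint variable of one controlled process, and write a change in loss as a Hamiltonian term plus a quadratic remainder (see also [15]). For the hinge loss at the quota, the adjoint variable is the probability of winning, and its gradient gives the index. No statement of [14] is needed. The plan of enumerating the heavy weights and copying the light ones from the target comes from O'Donnell and Servedio [16].

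Our contributions are the following.

- **Proportionality in every game.** Outside the $L$ heaviest players, power is proportional to weight up to $O(L^{-1/2})$ in $\ell^1$, with no condition on the weights (Theorem 1). The exponent is optimal.
- **Uniform oceanic approximation.** The index of every weighted game is within $O(L^{-1/4})$ of the value of an oceanic game with $L$ major players (Theorem 2 and Corollary 1).
- **An approximation scheme in total variation.** For every target, a game with error at most $\mathrm{OPT}(d)+\varepsilon$ can be found in $O(n\log n)+2^{\mathrm{poly}(1/\varepsilon)}$ operations (Theorem 3). The competing games may have any quota.

## 2. Problem Formulation and Preliminaries

This section writes a weighted game as a control problem. Throughout, $C$ denotes absolute constants, and $\|V\|_r$ is the $L^r$ norm when $V$ is a random variable.

### 2.1 Controlled Dynamics

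A control is a vector $\psi\in[0,1]^n$ of participation probabilities. Let $\xi_i$ be independent Bernoulli variables with means $\psi_i$. The state is the accumulated weight,

$$X_i=X_{i-1}+w_i\psi_i+w_i(\xi_i-\psi_i),\qquad X_0=0.$$

Put $X=X_n$, $X_{-i}=X-w_i\xi_i$, and $E_i=\{q-w_i\le X_{-i}<q\}$.

### 2.2 Cost Functional, Hamiltonian and Adjoint Variable

The cost is $\mathcal L(\psi)=\mathbb E(X-q)^+$. The drift does not depend on the state, so the adjoint process is the martingale with terminal value $\mathbb 1\{X\ge q\}$. Its initial value and the Hamiltonian are

$$Y(\psi)=\mathbb P(X\ge q),\qquad \mathcal H(\psi,y)=y\sum_iw_i\psi_i .$$

With $\partial_i=\partial/\partial\psi_i$, we have $\partial_iY=\mathbb P(E_i)$. The remainder $R_i$ is defined by

$$\partial_i\mathcal L=\partial_i\mathcal H(\psi,y)\big|_{y=Y}+R_i=w_iY+R_i. \tag{1}$$

All these functions are polynomials in $\psi$.

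### 2.3 Valuation in a Single Run

Give the players independent uniform arrival times $T_i\in[0,1]$. Set $\xi_i(t)=\mathbb 1\{T_i\le t\}$, which realizes the control $\psi=t\mathbf 1$. Let $X(t)=\sum_iw_i\xi_i(t)$, and let $X_H(t)$ be the same sum over a set $H$.

Let $\tau$ be the first time at which $X(t)\ge q$, and let $I$ be the player who arrives at $\tau$. Then $\phi_i=\mathbb P(I=i)$. Conditioning on $T_i$ gives, for bounded $f$,

$$\mathbb E\big[f(\tau,(\xi_j(\tau))_{j\ne i});\,I=i\big]=\int_0^1\mathbb E_{\psi=t\mathbf 1}\big[f(t,(\xi_j)_{j\ne i});\,E_i\big]\,dt. \tag{2}$$

The case $f=1$ is Owen's formula $\phi_i=\int_0^1\partial_iY(t\mathbf 1)\,dt$ [17].

### 2.4 Regularity Assumptions

**Assumption 1.** The weights sum to $1$ and $0<q<1$. We write $\bar q=\min\{q,1-q\}$.

Markov's inequality for $X(t)$ and for $1-X(1-t)$ then gives

$$\mathbb P(\tau\le t)\le t/\bar q,\qquad \mathbb P(\tau\ge1-t)\le t/\bar q. \tag{3}$$

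**Assumption 2.** For a given $L\ge1$, the set of players $B$ is *$L$-fine*. This means that $w(B)=0$, or that some $b>0$ satisfies

$$w_i\le b\quad(i\in B),\qquad \sum_{j=1}^n\min\{w_j,b\}\ge Lb .$$

For an integer $L$, the players outside the $L$ heaviest are always $L$-fine. So is any set with $\max_{i\in B}w_i\le w(B)/L$. A union of two $L$-fine sets is $L$-fine, by taking the larger $b$.

We measure the departure of a vector $x\ge0$ from proportionality on $B$ by

$$e(x;B)=\sum_{i\in B}\Big|x_i-\frac{x(B)}{w(B)}w_i\Big|,$$

with $e=0$ if $w(B)=0$. This quantity is subadditive in $x$. It is unchanged when a multiple of $w$ is subtracted from $x$, so it is at most $2\sum_{i\in B}|x_i-\lambda w_i|$ for every $\lambda$. Hence

$$e(x;B)\le2x(B),\qquad e(x;B')\le2e(x;B)\quad\text{for }B'\subseteq B. \tag{4}$$

## 3. Error Estimate

In this section Assumption 1 holds. Players of weight zero are deleted, and $w_1\ge\dots\ge w_n>0$. We write

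$$W_m=\sum_{i\ge m}w_i,\qquad \Phi_m=\sum_{i\ge m}\phi_i,\qquad \gamma_m=\frac{w_m}{W_m},\qquad e_m(x)=e(x;\{m,\dots,n\}).$$

### 3.1 Auxiliary Lemma: Maximal Inequalities

For $v\in\mathbb R^n$ let $F_v(t)=\sum_jv_j(\xi_j(t)-t)$ and $Z_v(t)=F_v(t)/(t(1-t))$.

**Lemma 1.**

(a) $\|\sup_t|F_v(t)|\|_6\le C\|v\|_2$.

(b) If $v\in[-1,1]^n$ has at most $m$ nonzero entries and $1/m\le\theta\le1/2$, then $\|\sup_{\theta\le t\le1-\theta}|Z_v(t)|\|_6\le C\sqrt{m/\theta}$.

*Proof.* The process $F_v(t)/(1-t)$ is a martingale, $F_v(t)/t$ is a reverse martingale, and their sum is $Z_v(t)$. Also, $F_v(1-\theta)$ has the law of $-F_v(\theta)$. The inequalities of Doob and Rosenthal give

$$\Big\|\sup_{t\le1-\theta}\frac{|F_v(t)|}{1-t}\Big\|_6+\Big\|\sup_{t\ge\theta}\frac{|F_v(t)|}{t}\Big\|_6\le\frac C\theta\|F_v(\theta)\|_6\le\frac C\theta\big(\theta^{1/2}\|v\|_2+\theta^{1/6}\|v\|_6\big).$$

For (a), take $\theta=1/2$. For (b), use $(m\theta)^{1/6}\le(m\theta)^{1/2}$. ∎

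To apply (b) we localize in time. Let $s(t)=\log\frac t{1-t}$. For $\nu\in\mathbb Z$ define

$$\zeta_\nu(t)=\cos\big(\tfrac\pi2(s(t)-\nu)\big)\,\mathbb 1\{|s(t)-\nu|\le1\},\qquad \chi_\nu=\zeta_\nu^2,\qquad \theta_\nu=\tfrac14e^{-|\nu|}.$$

Then $\sum_\nu\chi_\nu=1$ on $(0,1)$. The support of $\zeta_\nu$ lies in $[\theta_\nu,1-\theta_\nu]$, and $|\zeta_\nu'|\le\pi/\theta_\nu$. For $\nu\ne0$ the support is within $11\theta_\nu$ of one endpoint of $[0,1]$. With (3), this gives for all $\nu$

$$\chi_\nu+|\chi_\nu'|\le7\zeta_\nu/\theta_\nu,\qquad \mathbb P(\zeta_\nu(\tau)>0)\le11\theta_\nu/\bar q. \tag{5}$$

### 3.2 Bound on the Adjoint Gradient

The remainder in (1) is of second order: it is at most a weight times a swing probability. The symmetry of the Hessian of $\mathcal L$ therefore makes $\nabla Y$ nearly parallel to $w$.

**Lemma 2.** Let $r_i=X_{-i}+(1-\psi_i)w_i-q$. Then $R_i=\mathbb E[r_i;E_i]$, and $|r_i|\le w_i$ on $E_i$. Moreover,

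$$w_j\,\partial_iY-w_i\,\partial_jY=\partial_jR_i-\partial_iR_j. \tag{6}$$

*Proof.* We have

$$\partial_i\mathcal L=w_i\,\mathbb P(X_{-i}\ge q)+\mathbb E[X_{-i}+w_i-q;\,E_i],\qquad Y=\mathbb P(X_{-i}\ge q)+\psi_i\,\mathbb P(E_i).$$

This gives the formula for $R_i$. On $E_i$ we have $-\psi_iw_i\le r_i<(1-\psi_i)w_i$. Finally, insert (1) into $\partial_j\partial_i\mathcal L=\partial_i\partial_j\mathcal L$. ∎

**Lemma 3.** For $1\le m\le n$ and every integer $M\ge m$,

$$e_m(\phi)\le\frac{C\,\Phi_m^{1/4}}{\sqrt{\bar q}}\,\Gamma+\frac C{\bar qM},\qquad \Gamma:=\gamma_m\sqrt M+\frac1{\sqrt M}.$$

*Proof.* **Step 1: blocks of players.** Put $a_i=w_i/\sqrt{W_i}$. Since $a_i\le2(\sqrt{W_i}-\sqrt{W_{i+1}})$, we have $\sum_{i\ge m}a_i\le2\sqrt{W_m}$.

Let $K\ge1$ be the least integer with $2^{K+1}M>n+1$. Set $m_0=m$ and $m_K=n+1$. For $0<k<K$, let $m_k$ minimize $a_i$ over $2^kM\le i<2^{k+1}M$, so that $a_{m_k}\le2\sqrt{W_m}/(2^kM)$. Then

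$$m_{k+1}\le2^{k+2}M,\qquad \sum_{k<K}\frac{a_{m_k}}{\sqrt{W_m}}\sqrt{2^kM}\le C\Gamma. \tag{7}$$

Write $B_k=\{m_k,\dots,m_{k+1}-1\}$.

**Step 2: reduction to block errors.** Fix $\nu$ with $\theta_\nu\ge1/M$, and drop this subscript. Define

$$p_i=\mathbb E[\chi(\tau);I=i],\qquad \mu=\mathbb P(\zeta(\tau)>0,\ I\ge m),\qquad \lambda_k=\frac1{W_{m_k}}\sum_{i\ge m_k}p_i .$$

Let $\kappa\ge1$ be the first $k<K$ with $\lambda_k>2\lambda_0$, or $\kappa=K$ if there is none. Put

$$\delta_k=\sum_{i\in B_k}|p_i-\lambda_kw_i|,\qquad D=\sum_{k<\kappa}\delta_k .$$

For $k+1<K$ we have $W_{m_{k+1}}|\lambda_{k+1}-\lambda_k|=|\sum_{i\in B_k}(p_i-\lambda_kw_i)|\le\delta_k$. Thus

$$|\lambda_k-\lambda_0|\le\sum_{l<k}\frac{\delta_l}{W_{m_{l+1}}},\qquad\text{and so}\qquad\sum_{k<\kappa}w(B_k)|\lambda_k-\lambda_0|\le D .$$

The players $m\le i<m_\kappa$ therefore contribute at most $2D$ to $e_m(p)$. If $\kappa<K$, the remaining players contribute at most

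$$(\lambda_\kappa+\lambda_0)W_{m_\kappa}\le3(\lambda_\kappa-\lambda_0)W_{m_\kappa}\le3D .$$

Hence $e_m(p)\le5D$.

**Step 3: use of the Hamiltonian identity.** Let $u_i=\operatorname{sgn}(p_i-\lambda_kw_i)/W_{m_k}$ for $i\in B_k$ with $k<\kappa$, and $u_i=0$ otherwise. The matrix

$$G_{ij}=\sum_{k<\kappa}\big(u_i\,\mathbb 1\{i\in B_k,\ j\ge m_k\}-u_j\,\mathbb 1\{j\in B_k,\ i\ge m_k\}\big)$$

is antisymmetric and satisfies $\sum_{i,j}G_{ij}p_iw_j=D$.

Let $Q_{ij}=\int_0^1\chi(t)\,\partial_jR_i(t\mathbf 1)\,dt$. By (2) and (6), $p_iw_j-p_jw_i=Q_{ij}-Q_{ji}$. Therefore

$$D=\sum_i\sum_{j\ne i}G_{ij}Q_{ij}. \tag{8}$$

We need two bounds on the rows of $Q$. First, $\sum_j\partial_jR_i(t\mathbf 1)=\frac d{dt}R_i(t\mathbf 1)$ and $\partial_iR_i=-w_i\mathbb P(E_i)$. Integration by parts, Lemma 2 and (5) give

$$\Big|\sum_{j\ne i}Q_{ij}\Big|=\Big|w_ip_i-\int_0^1\chi'(t)R_i(t\mathbf 1)\,dt\Big|\le\frac{7w_i}\theta\,\mathbb E[\zeta(\tau);I=i]. \tag{9}$$

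Second, for $j\ne i$,

$$\partial_jR_i=\mathbb E\Big[r_i\,\frac{\xi_j-\psi_j}{\psi_j(1-\psi_j)};\,E_i\Big].$$

On $\{I=i\}$ we have

$$\frac{\sum_{j\ne i}v_j(\xi_j(\tau)-\tau)}{\tau(1-\tau)}=\tau Z_v(\tau)+(1-\tau)Z_v(\tau-).$$

With $Z_v^*=\sup_{\theta\le t\le1-\theta}|Z_v(t)|$, formula (2) and $\chi\le\zeta$ now give

$$\Big|\sum_{j\ne i}v_jQ_{ij}\Big|\le w_i\,\mathbb E[\zeta(\tau)Z_v^*;\,I=i]. \tag{10}$$

Let $A_k=B_k$ for $k<\kappa-1$, and let $A_{\kappa-1}=\{m_{\kappa-1},\dots,n\}$. The rows $i<m$ of $G$ vanish. For $i\in A_k$,

$$G_{ij}=u_i-u_iv_j-\frac{v'_j}{W_{m_k}},\qquad v_j=\mathbb 1\{j<m_k\},\qquad v_j'=W_{m_k}u_j\,\mathbb 1\{j<m_{k+1}\}.$$

Both $v$ and $v'$ lie in $[-1,1]^n$ and have at most $2^{k+2}M$ nonzero entries. Set $V_k=7/\theta+Z_v^*+Z_{v'}^*$. Lemma 1(b) and $1/\theta\le M$ give $\|V_k\|_4\le C\sqrt{2^kM/\theta}$.

On $A_k$ we have $w_i\le w_{m_k}$ and $|u_i|\le1/W_{m_k}$. By (8)–(10) and Hölder's inequality with exponents $2,4,4$,

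$$D\le\sum_{k<\kappa}\frac{w_{m_k}}{W_{m_k}}\,\mathbb E[\zeta(\tau)V_k;\,I\in A_k]\le\sum_{k<\kappa}\frac{w_{m_k}}{W_{m_k}}\,(\lambda_kW_{m_k})^{1/2}\,\|V_k\|_4\,\mu^{1/4}.$$

For $k<\kappa$ we have $\lambda_k\le2\lambda_0\le2\mu/W_m$. So (7) yields

$$e_m(p)\le C\,\Gamma\,\mu^{3/4}\theta^{-1/2}. \tag{11}$$

**Step 4: summation over time.** The vectors $p$ for $\nu\in\mathbb Z$ sum to $\phi$. By (5), $\mu_\nu\le\min\{\Phi_m,11\theta_\nu/\bar q\}$. Splitting the sum at $\theta_\nu=\bar q\Phi_m$ gives two geometric series, and

$$\sum_\nu\mu_\nu^{3/4}\theta_\nu^{-1/2}\le C\,\Phi_m^{1/4}\,\bar q^{-1/2}.$$

We use (11) when $\theta_\nu\ge1/M$. For the other $\nu$ we use $e_m(p)\le2\mu_\nu$, and these terms sum to at most $C/(\bar qM)$. ∎

### 3.3 Bound on a Light Tail

Lemma 3 is weak when the weights decay quickly. In that case the light players have little power.

**Lemma 4.** Let $l$ be an integer with $2l\le n$, $\bar ql\ge2$ and $W_{2l}\le w_l$. Then $\Phi_{2l}\le C/\sqrt{\bar ql}$.

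*Proof.* Let $h=2l-1$, $H=\{1,\dots,h\}$, $W=W_{2l}$ and $J=[q-W,q)$. Note that $W\le w_l\le1/l\le\bar q/2$.

Suppose that $I\notin H$, and let $S$ be the set of members of $H$ present at time $\tau$. Then $w(S)\in J$, and $\tau$ is the first time at which the players outside $H$ accumulate weight $q-w(S)$. For fixed $S$, that time is independent of the arrivals in $H$. Hence

$$\Phi_{2l}\le\sum_{S\subseteq H,\ w(S)\in J}\ \max_t\,t^{|S|}(1-t)^{h-|S|}.$$

Stirling's formula for the beta integral gives the Krichevsky–Trofimov bound [18],

$$\max_t\,t^k(1-t)^{h-k}\le C\sqrt h\int_0^1\frac{t^k(1-t)^{h-k}}{\sqrt{t(1-t)}}\,dt\qquad(0\le k\le h).$$

Therefore

$$\Phi_{2l}\le C\sqrt l\int_0^1\frac{\mathbb P(X_H(t)\in J)}{\sqrt{t(1-t)}}\,dt. \tag{12}$$

Let $i\le l$, so that $w_i\ge W$. If $X_H(t)\in J$, then $X_{H\setminus\{i\}}(t)\in[c-w_i,c)$, where $c=q$ if $\xi_i(t)=0$ and $c=q-W$ otherwise. Let $\tau_c$ be the time at which $X_H$ reaches $c$. By (2), its density is

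$$f_c(t)=\sum_{i\in H}\mathbb P\big(X_{H\setminus\{i\}}(t)\in[c-w_i,c)\big).$$

Averaging over $i\le l$ gives $\mathbb P(X_H(t)\in J)\le(f_q(t)+f_{q-W}(t))/l$.

For both values of $c$, the numbers $c$ and $w(H)-c$ are at least $\bar q/2$. As in (3), $\mathbb P(\min\{\tau_c,1-\tau_c\}\le t)\le4t/\bar q$. Hence $\mathbb E(\tau_c(1-\tau_c))^{-1/2}\le C/\sqrt{\bar q}$, and (12) gives the claim. ∎

### 3.4 Main Proportionality Estimate

**Theorem 1.** Under Assumptions 1 and 2,

$$\sum_{i\in B}\Big|\phi_i-\frac{\phi(B)}{w(B)}w_i\Big|=e(\phi;B)\le\frac C{\bar q\sqrt L}.$$

*Proof.* Let $l=\lfloor L/8\rfloor$. Since $e(\phi;B)\le2$, we may assume $\bar q\sqrt l\ge2$ and $w(B)>0$. Let $b$ be as in Assumption 2, and let $m-1$ be the number of players heavier than $b$. Then $B\subseteq\{m,\dots,n\}$ and $m-1+W_m/b\ge8l$. By (4), it suffices to find $i\le m$ with $e_i(\phi)\le C/\sqrt{\bar ql}$. We always apply Lemma 3 with $M=4l$.

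*Case 1: $m\le4l$.* Then $\gamma_m\le b/W_m\le1/(4l)$, and Lemma 3 gives the bound for $i=m$.

*Case 2: $m>4l$ and $W_{4l}\le w_{2l}$.* Lemma 4, with $2l$ in place of $l$, gives $e_{4l}(\phi)\le2\Phi_{4l}\le C/\sqrt{\bar ql}$.

*Case 3: $m>4l$ and $W_{4l}>w_{2l}$.* Then $W_{2l}\le(2l+1)W_{4l}$. Since $\gamma_i\le\log(W_i/W_{i+1})$,

$$\sum_{2l\le i<4l}\gamma_i\le\Lambda:=\log(2l+1).$$

Choose $j\in[2l,3l)$ with $\gamma_j\le\Lambda/l$. Lemma 3 and $\bar q\ge l^{-1/2}$ give $e_j(\phi)\le C\Lambda l^{-1/4}$. Hence

$$\Phi_i\le W_i/W_j+C\Lambda l^{-1/4}\qquad(i\ge j).$$

Using $\sum_{i\ge j}w_iW_i^{-3/4}\le4W_j^{1/4}$, we obtain

$$\sum_{3l\le i<4l}\gamma_i\Phi_i^{1/4}\le4+\Lambda\,(C\Lambda l^{-1/4})^{1/4}\le C.$$

So some $i\in[3l,4l)$ has $\gamma_i\Phi_i^{1/4}\le C/l$. A second application of Lemma 3 gives $e_i(\phi)\le C/\sqrt{\bar ql}$. ∎

The case in which $B$ contains every player is the setting of [10]. The inverse problem needs the general case, where heavy players are present and $B$ may hold much power with very little weight.

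## 4. Convergence Analysis

We now prove that fine sets can be regrouped, and deduce the convergence of an inversion scheme.

### 4.1 Preliminary Lemma

The bound of Theorem 1 deteriorates at extreme quotas. The next lemma shows that a designer does not need them. The *relative quota* is the quota divided by the total weight.

**Lemma 5.** Let $0<\eta\le1/2$. For every weighted game there is a weighted game on the same players, with relative quota in $[\eta,1/2]$, whose index differs by at most $C\sqrt\eta$ in $\ell^1$.

*Proof.* Normalize the weights. Lower $q$ slightly, without changing the game, so that no coalition has weight exactly $q$. Reversing the order of arrival shows that $[q;w]$ and $[1-q;w]$ have the same index. So assume $q\le1/2$.

Replace each $w_i$ by $\min\{w_i,q\}$, which does not change the game. If the total weight falls below $2q$, then one player has weight $q$ and the others together have less. That player is a dictator, and the game has a representation with relative quota $1/2$.

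Otherwise, after normalizing again, $\max_iw_i\le q\le1/2$. If $q\ge\eta$, we are done. Suppose $q<\eta$. Since $1-e^{-x}\ge x/2$ on $[0,1]$ and $1-w_i\ge1/2$,

$$\phi_i\le\int_0^1\mathbb P(X_{-i}(t)<q)\,dt\le\int_0^1\mathbb E\,e^{1-X_{-i}(t)/q}\,dt\le\int_0^1e^{1-t/(4q)}\,dt\le11\eta .$$

In the game $[1/2;\phi]$, the set of all players is $(1/\max_i\phi_i)$-fine. By Theorem 1, its index is within $C\sqrt\eta$ of $\phi$. ∎

### 4.2 Convergence to the Oceanic Game

**Theorem 2.** Let two games satisfy Assumption 1 with the same quota. Suppose their player sets are the disjoint unions $H\cup B$ and $H\cup B'$, and the players of $H$ have the same weights in both. If $B$ and $B'$ are $L$-fine in their respective games, then the indices $\phi,\phi'$ satisfy

$$\sum_{i\in H}|\phi_i-\phi_i'|\le\frac C{\bar q\,L^{1/4}}.$$

*Proof.* The sets $B$ and $B'$ have the same total weight $W$, and we may assume $W>0$. Run both games with the same arrival times for $H$. Let $\tau,\tau'$ be their crossing times.

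**Step 1: the crossing times are close.** Let $\tau^\circ$ be the time at which $X^\circ(t)=X_H(t)+tW$ reaches $q$. In the first game, take $b$ from Assumption 2. Put $\bar w_j=\min\{w_j,b\}$ and $\rho=\sum_j\bar w_j\ge Lb$. With $F_v^*=\sup_t|F_v(t)|$, we have

$$|X(t)-X^\circ(t)|\le F^*_{w\mathbb 1_B},\qquad X(t+h)-X(t)\ge\rho h-2F^*_{\bar w}\quad(h\ge0).$$

Let $\Delta=(F^*_{w\mathbb 1_B}+2F^*_{\bar w})/\rho$. Whenever $t+\Delta\le1$, it follows that $X(t+\Delta)\ge X^\circ(t)$ and $X^\circ(t+\Delta)\ge X(t)$. Hence $|\tau-\tau^\circ|\le\Delta$.

Since $\|w\mathbb 1_B\|_2^2\le\|\bar w\|_2^2\le b\rho$, Lemma 1(a) gives $\|\Delta\|_6\le C/\sqrt L$. The same argument applies to $\tau'$, so

$$\|\tau-\tau'\|_6\le C/\sqrt L. \tag{13}$$

**Step 2: the heaviest players.** Let $m=\lfloor\sqrt L\rfloor$. Let $H_1$ consist of the $m$ heaviest players of $H$, or of all of $H$ if $|H|\le m$.

Fix $\nu$. Define $p_i=\mathbb E[\chi_\nu(\tau);I=i]$, and define $p_i'$ likewise. Let $v_i=\operatorname{sgn}(p_i-p_i')$ on $H_1$, and $v_i=0$ elsewhere. Since

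$$\partial_iY(t\mathbf 1)=\mathbb E\Big[\mathbb 1\{\tau\le t\}\frac{\xi_i(t)-t}{t(1-t)}\Big],$$

formula (2) gives

$$\sum_{i\in H_1}|p_i-p_i'|=\mathbb E\int_\tau^{\tau'}\chi_\nu(t)Z_v(t)\,dt .$$

By (3), the interval between $\tau$ and $\tau'$ meets the support of $\chi_\nu$ with probability at most $22\theta_\nu/\bar q$. If $\theta_\nu\ge1/m$, then Hölder's inequality, (13) and Lemma 1(b) bound the last display by

$$CL^{-1/2}\,(m/\theta_\nu)^{1/2}\,(\theta_\nu/\bar q)^{2/3}.$$

If $\theta_\nu<1/m$, it is at most $22\theta_\nu/\bar q$ by (5). Summing over $\nu$,

$$\sum_{i\in H_1}|\phi_i-\phi_i'|\le\frac C{\bar q}\Big(\sqrt{\frac mL}+\frac1m\Big)\le\frac C{\bar qL^{1/4}}. \tag{14}$$

**Step 3: the remaining players.** The set $H_2=H\setminus H_1$ is $m$-fine in both games. So $H_2\cup B$ and $H_2\cup B'$ are $m$-fine. These two sets have equal weight, and their total powers differ by at most the bound in (14). Applying Theorem 1 in each game gives

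$$\sum_{i\in H_2}|\phi_i-\phi_i'|\le\frac C{\bar q\sqrt m}+\frac C{\bar qL^{1/4}}\le\frac C{\bar qL^{1/4}}.\qquad∎$$

Let $H$ consist of the $L$ heaviest players of a game, and suppose the others have total weight $W>0$. The oceanic value [9] is

$$\phi_i^\circ=\int_0^1\mathbb P\big(q-w_i\le X_{H\setminus\{i\}}(t)+tW<q\big)\,dt\qquad(i\in H).$$

For $i\notin H$, put $\phi_i^\circ=(1-\phi^\circ(H))\,w_i/W$.

**Corollary 1.** Under Assumption 1, $\|\phi-\phi^\circ\|_1\le C/(\bar qL^{1/4})$.

*Proof.* Apply Theorem 2 with $B'$ made of $K\ge L$ players of weight $W/K$. As $K\to\infty$, the law of large numbers shows that the integrand in Owen's formula converges for all but finitely many $t$. Thus $\phi_i'\to\phi_i^\circ$ for $i\in H$, which is the limit theorem of [8]. This bounds the error on $H$, and hence the error in the total power outside $H$. Theorem 1 bounds the error in dividing that total. ∎

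### 4.3 Convergence of the Inversion Scheme

Fix an integer $N\ge2$, and put $L=N^{13}$ and $U=(L+2)!\,L^{L+2}$.

A *template* is a weighted game with quota $c>0$, with $L$ head players of weights $v_1,\dots,v_L\ge0$, and with $L$ further players of a common weight $u\ge0$, such that

$$2c\le v_1+\dots+v_L+Lu\le N^2c. \tag{15}$$

Let $g_1,\dots,g_L$ be the indices of its head players, and let $g_0=1-\sum_{i=1}^Lg_i$. For a target $d_1\ge\dots\ge d_n$, put $d_0=\sum_{i>L}d_i$. The *misfit* of the template is

$$\Xi=\sum_{i=0}^L|g_i-d_i| .$$

**Algorithm 1 (Inversion in total variation).**

1. Sort $d$ in decreasing order.
2. If $n\le2L$, try all weighted games with integer weights and quota at most $(n+1)!$, and return the best.
3. Otherwise, find a template of least misfit $\Xi^*$ among those with $c,v_i,u\in\{0,\dots,U\}$.
4. For $i>L$, set $x_i=\dfrac{d_i+1/(N(n-L))}{d_0+1/N}$.
5. Return the quota $c$, the weights $v_i$ for $i\le L$, and the weights $Lu\,x_i$ for $i>L$.

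**Theorem 3.** For every probability vector $d\in\mathbb R^n$, the index $\hat\phi$ of the returned game satisfies

$$\|\hat\phi-d\|_1\le\mathrm{OPT}(d)+C/N .$$

The algorithm uses $O(n\log n)+2^{O(L^2\log L)}$ arithmetic operations and comparisons. Thus, for $0<\varepsilon<1$, error $\mathrm{OPT}(d)+\varepsilon$ is reached in $O(n\log n)+2^{\mathrm{poly}(1/\varepsilon)}$ operations.

*Proof.* **Step 1: bounded integers suffice.** We use the classical vertex argument of [19]. Given a template, consider the following system in the $L+2$ nonnegative unknowns $c,v_i,u$. It consists of (15) and, for all $S\subseteq\{1,\dots,L\}$ and $0\le k\le L$, the constraint

$$v(S)+ku-c\ge0\quad\text{or}\quad v(S)+ku-c\le-1,$$

according to whether that coalition wins or loses.

A multiple of the given template solves the system. The solution set lies in the nonnegative orthant, so it has a vertex. All coefficients are integers of absolute value at most $L$. By Cramer's rule, multiplying the vertex by a suitable positive integer gives a solution in $\{0,\dots,U\}^{L+2}$. This solution has $c\ge1$, because the empty coalition loses, and it defines the same game. Hence $\Xi^*$ is the least misfit among all real templates.

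The same argument with $n+1$ unknowns shows that line 2 finds an exact optimum. From now on let $n>2L$.

**Step 2: $\Xi^*\le\mathrm{OPT}(d)+C/N$.** Apply Lemma 5 with $\eta=N^{-2}$ to an optimal game. We obtain a game with relative quota in $[N^{-2},1/2]$ and $\|\phi-d\|_1\le\mathrm{OPT}(d)+C/N$.

Permute its players so that the weights decrease. The index is monotone in the weight, so $\phi$ then decreases as well. Sorting $\phi$ does not increase its $\ell^1$ distance from the sorted vector $d$.

The players $i>L$ form an $L$-fine set. Replace them by $L$ equal players of the same total weight, who are also $L$-fine. The result is a template, and Theorem 2 gives

$$\sum_{i=1}^L|g_i-\phi_i|\le CN^2L^{-1/4}\le C/N .$$

Its misfit is therefore at most

$$\sum_{i=1}^L|\phi_i-d_i|+\Big|\sum_{i>L}(\phi_i-d_i)\Big|+\frac CN\le\mathrm{OPT}(d)+\frac CN .$$

**Step 3: $\|\hat\phi-d\|_1\le\Xi^*+C/N$.** The $x_i$ sum to $1$, so the returned game has the same relative quota as the chosen template. Since $d_i\le1/L$ for $i>L$ and $n-L\ge L$, we have $x_i\le2N/L$. The players $i>L$ are thus $(N^{12}/2)$-fine, and so are the $L$ equal players of the template.

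Theorems 1 and 2, with $\bar q\ge N^{-2}$, give

$$\sum_{i=1}^L|\hat\phi_i-g_i|+\sum_{i>L}|\hat\phi_i-g_0x_i|\le CN^2\cdot N^{-3}=C/N .$$

If $u=0$, the left side is zero. The definition of $x$ gives $\sum_{i>L}|d_0x_i-d_i|\le2/N$, so

$$\sum_{i>L}|g_0x_i-d_i|\le|g_0-d_0|+2/N .$$

The triangle inequality proves the claim of this step. Steps 2 and 3 together give the error bound.

**Step 4: cost.** Lines 1, 4 and 5 take $O(n\log n)$ operations. Lines 2 and 3 examine $2^{O(L^2\log L)}$ games with at most $2L$ players. Each index is computed from its definition in $2^{O(L)}$ operations. Finally, take $N=\max\{2,\lceil C/\varepsilon\rceil\}$. ∎

For rational $d$, all numbers used have bit length polynomial in the input size and $1/\varepsilon$.

Steps 2 and 3 also give $|\mathrm{OPT}(d)-\Xi^*|\le C/N$ when $n>2L$. So the attainable error is determined, up to $\varepsilon$, by the $\mathrm{poly}(1/\varepsilon)$ largest entries of the target. The reduction of Alon and Edelman [3] for the Banzhaf index needs these entries to carry almost all of the mass. No such condition is needed here.

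## 5. Convergence Verification

We check the rates against a family that can be solved exactly. It is a variant of an example of Kurz [13].

### 5.1 Setup

Take $2k$ heavy players of weight $1$, $K$ light players of weight $1/K$, and the quota $k+\frac12$. The relative quota is $1/2$. Every set of players is $2k$-fine, with $b$ equal to the heavy weight.

### 5.2 Results

A light player is pivotal exactly when $k$ heavy players are present at the moment the light weight first reaches $1/2$. As $K\to\infty$, this moment tends to $1/2$. The total power of the light players therefore tends to

$$\binom{2k}k4^{-k}\ge\frac1{2\sqrt k},$$

while their share of the weight is $1/(2k+1)$. The order $L^{-1/2}$ in Theorem 1 is thus optimal, even when $B$ is the set of players outside the $k$ heaviest.

For $K=1$ the game is symmetric, and the single light player has power $1/(2k+1)$. Comparing $K=1$ with large $K$ shows that the exponent in Theorem 2 cannot exceed $1/2$.

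Some dependence on $\bar q$ in Theorem 1 is also necessary. If half of the players have weight $1$, half have weight $2$, and the quota is $1$, then the index is uniform for every even $n$.

## 6. Conclusion

The inverse Shapley–Shubik problem in total variation has an additive approximation scheme that runs in near-linear time for each fixed accuracy, with no assumption on the target or on the optimal game. The scheme rests on the Hamiltonian decomposition of the hinge loss. That decomposition shows that every weighted game with a moderate quota is close to a game with a bounded number of major players and an ocean.

Two quantitative questions remain. The best exponent in Theorem 2 lies between $1/4$ and $1/2$, and we have not determined it. The dependence of the running time on the accuracy, $2^{O(\varepsilon^{-26}\log(1/\varepsilon))}$, has not been optimized and is far from practical.

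## References

[1] L. S. Shapley, M. Shubik. A method for evaluating the distribution of power in a committee system. *American Political Science Review* 48, 1954.

[2] S. Kurz. On the inverse power index problem. *Optimization* 61, 2012. arXiv:1211.6353.

[3] N. Alon, P. H. Edelman. The inverse Banzhaf problem. *Social Choice and Welfare* 34, 2010.

[4] B. de Keijzer, T. Klos, Y. Zhang. Enumeration and exact design of weighted voting games. *AAMAS*, 2010.

[5] I. Diakonikolas, C. Pavlou. On the complexity of the inverse semivalue problem for weighted voting games. *AAAI*, 2019.

[6] A. De, I. Diakonikolas, R. A. Servedio. The inverse Shapley value problem. *Games and Economic Behavior* 105, 2017.

[7] H. Bennett, A. De, R. A. Servedio, E.-V. Vlatakis-Gkaragkounis. Reconstructing weighted voting schemes from partial information about their power indices. *COLT*, 2021. arXiv:2007.09599.

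[8] N. Z. Shapiro, L. S. Shapley. Values of large games, I: A limit theorem. *Mathematics of Operations Research* 3, 1978.

[9] J. W. Milnor, L. S. Shapley. Values of large games, II: Oceanic games. *Mathematics of Operations Research* 3, 1978.

[10] A. Neyman. Renewal theory for sampling without replacement. *Annals of Probability* 10, 1982.

[11] H. Berbee. On covering single points by randomly ordered intervals. *Annals of Probability* 9, 1981.

[12] A. Neyman. Weighted majority games have asymptotic value. *Mathematics of Operations Research* 13, 1988.

[13] S. Kurz. Bounds for the diameter of the weight polytope. arXiv:1808.03165, revised version.

[14] Z. Liang, H. Gao, J. Zhang. Error estimate and convergence analysis for data valuation. arXiv:2511.06463, 2025.

[15] Q. Li, L. Chen, C. Tai, W. E. Maximum principle based algorithms for deep learning. *Journal of Machine Learning Research* 18, 2018.

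[16] R. O'Donnell, R. A. Servedio. The Chow parameters problem. *SIAM Journal on Computing* 40, 2011.

[17] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[18] R. E. Krichevsky, V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory* 27, 1981.

[19] S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute* 271, 1961.
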